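# On Matched Uncertainty and the Number of Trials in Distributed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many trials $n$ cooperating agents need in order to learn from local rewards when influence has time to cross the whole network. Call an agent *matched* if the unknown part of its dynamics lies in directions that its own actions can move, with a fixed margin. Let $k$ be the number of agents that are not matched. We assume a known bounded-degree graph, fixed local state and action sets, and an exploration policy that visits unknown local configurations at a constant rate. Then $O((k+\log(1/\epsilon))/\epsilon^2)$ trials suffice to come within $\epsilon$, in expected reward per agent and step, of the best policy whose actions are randomized with probability $\epsilon$. The bound does not depend on $n$ or the horizon, and it needs no decay of correlations. We prove a worst-case lower bound of $\Omega(k/\epsilon^2)$ for $2\le k\le n/\log n$, and show that the randomization in the benchmark cannot be dropped. The upper bound concerns samples only, since the algorithm plans centrally in a learned model.

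## 1 Introduction

Consider a large network of machines in which failures spread between neighbors, and where we would like to learn from experience when each machine should be restarted. Bagnell and Ng [1] asked how the necessary experience grows with the number of agents $n$. They showed that a learner who sees only the global reward may need $\tilde\Omega(n)$ trials. With local rewards and an exploration policy, they gave a bound logarithmic in $n$. That bound is also polynomial in the radius of influence $r(T)$, the number of agents that one agent can affect within the horizon $T$. On a well-connected graph, $r(T)$ reaches $n$ after $O(\log n)$ steps, and the advantage disappears.

Later work meets the same obstacle. General bounds for factored Markov Decision Processes (MDPs) are polynomial in the number of factors [2, 8, 12, 16]. Scalable methods for networked systems assume that influence decays exponentially with distance, through discounting or weak interactions [10, 11, 17, 18]. These results leave open whether learning can scale in a strongly coupled network over a long horizon.

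We show that it can, and we identify the local property that decides when. At each local configuration, an agent's actions produce a few next-state distributions. We call the agent matched if the *affine hull* of these distributions is known and they span it with a fixed margin. The distributions themselves may be unknown. For example, a machine with two states is matched if restarting always improves its chance of running by some fixed amount. The name comes from the matching condition of robust control [4].

Our benchmark is the best policy with a trembling hand [14], in which each action is replaced by a random one with probability $\epsilon$. Suppose that the graph is known and has bounded degree, that exploration proceeds at a constant rate, and that $k$ agents are unmatched.

- In Section 3 we show that $\Omega(\min\{k,n/\log n\}/\epsilon^2)$ trials can be necessary for $k\ge2$. Any two local models with the same zero pattern and different affine hulls yield this bound. Local rewards alone therefore do not remove the $\tilde\Omega(n)$ barrier.
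- In Section 4 we show that $O((k+\log(1/\epsilon))/\epsilon^2)$ trials suffice, for every $n$ and $T$. If all agents are fully actuated, then $k=0$ and random actions provide the exploration. If the system has action noise of a random level, a similar guarantee holds against its true optimum, on average over that level.

The upper bound does not come from estimating the model accurately. A constant number of trials leaves an error at every agent, and the network can add these errors up and amplify them. Instead, each matched agent randomizes its actions slightly so that, averaged over the data, the real system follows the *estimated* model exactly.

Transforming actions to reconcile a simulator with reality is an established idea [3, 15]. The guarantee of Song et al. [15] multiplies a one-step error by the horizon. We remove the one-step error with Bernoulli factories [7, 9], which Dughmi et al. [5] used to remove sampling error in mechanism design. Unlike the methods of [10, 11, 17, 18], ours plans centrally and may be computationally expensive. As in [1], the resource we count is real experience.

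## 2 Preliminaries

Each of $n$ agents has a finite state set $S$ and a finite action set $A$, both of size at least 2. Agent $i$ has a known set of parents $\mathrm{par}(i)$. Every agent has at most $B$ parents and is a parent of at most $B$ agents, where $B\ge 2$. This includes the symmetric neighborhoods of [1].

For each configuration $x\in S^{\mathrm{par}(i)}$, agent $i$ has a **table** $P_{i,x}$, which is an $|A|\times|S|$ stochastic matrix. The dynamics are

$$p(s_{t+1}\mid s_t,a_t)=\prod_{i=1}^n P_{i,\,s_t^{(\mathrm{par}(i))}}\big(a_t^{(i)},s_{t+1}^{(i)}\big).$$

The initial distribution is arbitrary. Given the past, the local reward of agent $i$ has a law on $[0,1]$ that depends only on $(i,s_t^{(i)},a_t^{(i)})$, with mean $R_i(s_t^{(i)},a_t^{(i)})$. A trial consists of $T$ transitions and reveals all states and local rewards. Policies may be centralized, randomized and history-dependent. We normalize utility to lie in $[0,1]$:¹

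$$U_M(\pi)=\mathbb E\Big[\frac1{nT}\sum_{t=1}^T\sum_{i=1}^nR_i(s_t^{(i)},a_t^{(i)})\Big],\qquad U^*(M)=\max_\pi U_M(\pi).$$

Let $M^\eta$ be the MDP in which each agent's action is independently replaced, with probability $\eta$, by a uniformly random action. Its tables are $\Gamma_\eta P_{i,x}$, where

$$\Gamma_\eta=(1-\eta)I+\frac{\eta}{|A|}\mathbf 1\mathbf 1^\top .$$

A controller can always add noise of its own, so $U^*(M^\eta)$ is nonincreasing in $\eta$.

The learner's prior knowledge is a set $\mathcal P_{i,x}$ containing each table. A table is **known** if its set is a singleton. Rewards may be known or unknown. The *centered* version of a table is obtained by subtracting its average row from every row.

**Definition.** Let $0<\gamma\le1$. A set of tables is **$\gamma$-matched** if the rows of every table in it have the same affine hull, and every nonzero singular value of every centered table is at least $\gamma$. An agent is **matched** if each of its sets $\mathcal P_{i,x}$ is a singleton or is $\gamma$-matched. Otherwise it is **unmatched**.

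By continuity, a compact set of tables with a common affine hull is $\gamma$-matched for some $\gamma>0$. An important case is that of **$\gamma$-actuated** tables, whose centered versions have $|S|-1$ singular values that are at least $\gamma$. The affine hull of their rows contains the whole simplex, so the set of all $\gamma$-actuated tables is $\gamma$-matched.

## 3 Unmatched agents hardness result

We first show that uncertainty about the affine hull is expensive, even when rewards are known and exploration is trivial. The network we build adds up many tiny advantages and compares the total with a threshold. Known factors that aggregate information also appear in the lower bound of [12].

**Theorem 3.1:** *Let $P^0,P^1$ be tables with the same zero entries whose rows have different affine hulls, and let $\mathcal P$ be the segment joining them. There are positive constants $c$, $n_0$ and $\epsilon_0\le\eta_0$, depending only on these tables, with the following property. Let $n\ge n_0$, $k\ge2$ and $0<\epsilon\le\epsilon_0$. Let any learning algorithm be given that uses*

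$$m\le c\,\frac{\min\{k,\ n/\log n\}}{\epsilon^2}$$

*trials. Then there is an $n$-agent MDP $M$ such that:*

1. *$B$ is an absolute constant and $T=O(\log n)$. At most $k$ agents have unknown dynamics, and each of them has no parents and a table in $\mathcal P$. Everything else is known.*
2. *The output policy satisfies $\mathbb E\,U_M(\hat\pi)<U^*(M^{\eta_0})-\epsilon$.*

*If we assume only that the convex hulls of the rows differ, the same holds with $U^*(M)$ in place of $U^*(M^{\eta_0})$.*

The last statement applies to matched sets too. It is the reason our upper bound needs a trembling benchmark.

**Proof.** Write $P^\tau=(1-\tau)P^0+\tau P^1$. We first find $f:S\to[0,1]$, an action $a^*$ and $g>0$ such that

$$\max_a(P^\tau f)_a=(P^\tau f)_{a^*}=\tfrac12+g\tau\qquad(0\le\tau\le1).\tag{1}$$

If the affine hulls differ, we may assume that some row of $P^1$ lies outside the affine hull of the rows of $P^0$. Some linear functional is then constant on the rows of $P^0$ and takes another value on that row. After scaling, shifting and possibly negating it, we have $P^0f\equiv\frac12$ and $g=\max_a|(P^1f)_a-\frac12|=(P^1f)_{a^*}-\frac12$. This gives (1), and also

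$$\min_a(P^\tau f)_a\ge\tfrac12-g\tau.\tag{2}$$

If only the convex hulls differ, then for some $f$ the piecewise linear function $\tau\mapsto\max_a(P^\tau f)_a$ is not constant. Restrict to a subsegment on which one action attains the maximum and the slope is nonzero. Reparametrizing the subsegment and normalizing $f$ gives (1).

*The network.* Let $L=\lceil\log_2n\rceil$. There are $J$ sites, and we put $K=JL$. For an absolute constant $C_3$ chosen below, set

$$\Delta=C_3\epsilon/\sqrt K,\qquad \tau=\Delta/g,\qquad p=\tfrac12+\Delta,\qquad q=\lceil Kp\rceil .$$

We take $\epsilon_0\le1/C_3$, and $n_0$ large enough that $\Delta\le\min\{g,1/4\}$.

Each site has two agents without parents. One has table $P^\tau$ and the other has table $P^0$, in a hidden order that is uniform and independent across sites. The site also has a *switch*, whose action determines which of the two its next state points to. A *sampler* then reads the state $y$ of the indicated agent and draws a Bernoulli$(f(y))$ bit. Note that the switch is set before $y$ is seen. The actions at times $1,\dots,L$ produce $K$ bits $\xi_1,\dots,\xi_K$, which we order by time and then by site.

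All remaining agents are deterministic, use two states, and ignore their actions.

- Each site stores its bits in a chain of $L$ cells. A cell consists of $O(1)$ agents. It keeps the first bit it receives and forwards later ones.
- A binary tree of ripple-carry adders, followed by a comparator, computes $\mathbf 1\{\sum_j\xi_j\ge q\}$. This circuit has bounded fan-in and fan-out and $O(K)$ gates. Its depth is $O(\log K)$, because digit $u$ at level $v$ is ready after $O(u+v)$ steps.
- A delay line holds the output at 0 until a time $t_0=O(L)$ by which the circuit has settled.

So far we have used at most $C_0K$ agents, for an absolute constant $C_0$. Take $J=\min\{\lfloor k/2\rfloor,\lfloor n/(2C_0L)\rfloor\}$. The other agents, at least $n/2$ of them, start at 0 and form a binary tree that copies the output. Each earns the bit it holds, and all other rewards are zero. With $T=2(t_0+L)$, every policy has utility

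$$\kappa\cdot\Pr\Big(\sum_j\xi_j\ge q\Big),$$

where $\kappa\ge1/4$ does not depend on the policy, the hidden orders or the noise level.

*An identity.* Let $b_r$ be the Binomial$(r,p)$ mass function, and let $\Phi=\Pr(\mathrm{Bin}(K,p)\ge q)$. For any adapted sequence of $K$ bits with conditional means $p_j$ and partial sums $\Xi_j$,

$$\Phi-\Pr(\Xi_K\ge q)=\sum_{j=1}^K\mathbb E\big[(p-p_j)\,b_{K-j}(q-1-\Xi_{j-1})\big].\tag{3}$$

To see this, telescope $\mathbb E\,\phi_j(\Xi_j)$, where $\phi_j(x)=\Pr(x+\mathrm{Bin}(K-j,p)\ge q)$.

*The benchmark.* Consider the policy that points every switch at the $P^\tau$ agent and plays $a^*$ there. In $M$ it succeeds with probability $\Phi$. When (2) holds, its bits in $M^{\eta_0}$ are independent with means at least $p-4\eta_0\Delta$. Since $\max b_r=O((r+1)^{-1/2})$, equation (3) shows that it succeeds with probability at least $\Phi-C_1\eta_0\Delta\sqrt K$, for an absolute constant $C_1$.

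*The learner.* Call bit $j$ *wrong* if, when $\hat\pi$ is executed, its switch points at the $P^0$ agent. Fix the orders at all other sites. The two orders at this site change two tables, each of which is sampled at most $(m+1)T$ times during learning and execution. Because the zero entries agree, each sample contributes at most $C_2\tau^2$ to the Kullback-Leibler divergence, where $C_2$ depends only on $P^0,P^1$. The total divergence is at most

$$2C_2(m+1)T\tau^2=O\big((m+1)\epsilon^2/J\big),$$

which is at most $1/2$ when $c$ and $\epsilon_0$ are small. By Pinsker's inequality, each bit is wrong with probability at least $1/4$.

Now include the hidden orders in the conditioning. By (1), a wrong bit has conditional mean at most $p-\Delta$, and any other bit has conditional mean at most $p$. Using extra randomness, raise some zeros to ones so that these bounds become equalities. This can only increase the chance of success.

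For the raised bits, $\Xi_{j-1}-(j-1)p$ is a martingale with variance at most $K/4$, plus a drift of size at most $K\Delta\le\sqrt K$. It is therefore at most $3\sqrt K$ in absolute value with probability at least $15/16$. On that event, for $j\le K/2$, the de Moivre-Laplace theorem gives $b_{K-j}(q-1-\Xi_{j-1})\ge c_1/\sqrt K$ for an absolute $c_1>0$. Here we use that $K\ge\log_2 n_0$ is large. By (3), the learner succeeds with probability at most

$$\Phi-\lfloor K/2\rfloor\Big(\frac14-\frac1{16}\Big)\frac{c_1\Delta}{\sqrt K}\le\Phi-\frac{c_1}{16}\Delta\sqrt K .$$

Choose $\eta_0\le c_1/(32C_1)$ and $C_3=256/c_1$. Averaged over the hidden orders, the learner's utility is then at least $2\epsilon$ below that of the benchmark policy. Some fixed choice of orders gives the required $M$. $\square$

## 4 Learning with matched agents

We now show that matched agents can be added in any number without increasing the number of trials. Following [1], we separate exploration from estimation.

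**Definition.** Divide a trial into $\lfloor T/\ell\rfloor$ consecutive windows of $\ell\le T$ steps. A policy is a **$(\rho,\ell)$-exploration policy** if every row of an unknown table, and every unknown reward entry, is sampled in each window with probability at least $\rho$, conditionally on the steps before that window.

The assumption of [1] is the case $\ell=T$. In the networks of Theorem 3.1, random actions give $\rho=1/|A|$ and $\ell=1$. Actuated networks need no exploration assumption.

**Proposition 4.1:** *If every table is $\gamma$-actuated and $T\ge2$, then uniformly random actions form a $(\rho,2)$-exploration policy with $\rho=(\gamma/(2|A|))^B/|A|$.*

**Proof.** Let $\bar P$ be a centered table. Its column $y$ is $\bar P(e_y-\mathbf 1/|S|)$, which has Euclidean norm at least $\gamma/2$. Centering a column does not increase its norm, so column $y$ of the original table sums to at least $\gamma/2$. Under random actions, the agents therefore move independently, and each moves to any given state with probability at least $\gamma/(2|A|)$. Apply this to the second step of each window. $\square$

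Our basic tool multiplies the mean of a random sign by a large factor, with no bias. We use one published result [9, Theorem 1]: there is an algorithm that turns i.i.d. Bernoulli$(p)$ inputs, for unknown $p\in[0,5/12]$, into one Bernoulli$(2p)$ output, and the number of inputs it reads has an exponential tail uniformly in $p$.

Call a nonnegative random variable $X$ *light at scale $v$* if $\Pr(X>xv)\le Ce^{-x/C}$ for all $x\ge0$, with $C$ an absolute constant. Suppose that a sum has a number of terms that is light at scale 1, and that each term is light at scale $v$ given the earlier ones. Then the sum is light at scale $v$. Indeed, it exceeds $C'xv$ only if there are more than $x$ terms or the first $\lceil x\rceil$ terms exceed $C'xv$, and a Chernoff bound controls the second event.

**Lemma 4.2:** *For each integer $N\ge1$ there is a procedure that reads i.i.d. signs with unknown mean $\mu$, where $|\mu|\le1/(4N)$, and outputs a sign with mean exactly $N\mu$. The number of inputs it reads is light at scale $N^2$.*

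**Proof.** First, add inputs until the sum reaches $\pm N$, and take its sign. By the gambler's ruin formula this sign has mean $z=\tanh(N\operatorname{artanh}\mu)$, and $|z|\le N|\mu|\le1/4$. By Wald's identity, the expected time for the sum to move a distance $2N$ is at most $4N^2$. So each block of $8N^2$ inputs ends the walk with probability at least $1/2$, and the cost is light at scale $N^2$.

Second, turn signs with mean $z$ into a sign with mean $2z$. With $p=(1+z)/2\in[3/8,5/8]$, we need a coin with bias $2p-\frac12$. Complementing and thinning gives bias $\frac23(1-p)\le\frac5{12}$. Doubling and complementing gives $(4p-1)/3$. Thinning gives $(4p-1)/4\le\frac38$, and doubling again gives $2p-\frac12$.

Third, expand

$$N\mu=N\tanh\big(N^{-1}\operatorname{artanh}z\big)=\sum_{j\ge1}g_jz^j .$$

The Taylor coefficients of $\tanh$ have the same absolute values as those of $\tan$, and those of $\operatorname{artanh}$ are nonnegative. Hence $\sum_j|g_j|x^j\le\tan(\operatorname{artanh}x)$ for $0\le x\le3/4$. The right side is less than 1 at $x=1/2$ and less than 2 at $x=3/4$.

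We can therefore select index $j$ with probability $|g_j|2^{-j}\le2(2/3)^j$, and output $\operatorname{sign}(g_j)$ times a product of $j$ independent signs with mean $2z$. With the remaining probability we output a fair sign. The output has mean $\sum_jg_jz^j=N\mu$. The bound on the cost follows from the remark on random sums. $\square$

The next lemma compares a true table $P$ with a slightly noisy version $Q$ of its estimate. Part (a) says that $Q$ can imitate a still noisier version of $P$. Part (b) says that $P$ can imitate $Q$, using only samples from $P$.

**Lemma 4.3:** *Let $0<\delta\le1$ and $N=\lceil4|S||A|/(\gamma\delta)\rceil$. Let $P,\hat P$ belong to a $\gamma$-matched set, and let $Q=\Gamma_{\delta/2}\hat P$. Call $\hat P$ accurate if each of its entries is within $1/(4N)$ of the corresponding entry of $P$.*

*(a) If $\hat P$ is accurate, there is a stochastic matrix $G$ with diagonal entries at least $1-\delta$ such that $GQ=\Gamma_\delta P$.*

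*(b) There is a procedure that takes $\hat P$, an action $a$, and samples from the rows of $P$, and outputs a probability vector $\lambda$ on $A$. Its possible outputs form a list of at most $2|S|+1$ vectors, determined by $\hat P$ and $a$, each with $\lambda(a)\ge1-\delta/2$. If $\hat P$ is accurate, then*

$$(\mathbb E\lambda)\,P=Q(a,\cdot),\tag{4}$$

*and the number $X$ of samples used satisfies $\mathbb E\,e^{c_0X/N^2}\le2$ for an absolute constant $c_0>0$.*

**Proof.** Let $F$ be the pseudoinverse of the centered version of $\hat P$. Its entries are at most $1/\gamma$ in absolute value, and $F\mathbf 1=0$. Also $vF\hat P=v$ for every $v$ parallel to the common affine hull. The rows of $D=P-\hat P$ are such vectors, so

$$P=(I+DF)\hat P.\tag{5}$$

(a) Let $\alpha=\delta/(2-\delta)\in[\delta/2,\delta]$, so that $\Gamma_\alpha\Gamma_{\delta/2}=\Gamma_\delta$. Put

$$G=\Gamma_\alpha+(1-\delta/2)^{-1}\Gamma_\delta DF .$$

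The second term has zero row sums, and its entries are at most $2|S|/(4N\gamma)\le\alpha/|A|$ in absolute value. So $G$ is stochastic, with diagonal entries at least $1-\alpha$. Since $F\Gamma_{\delta/2}=(1-\delta/2)F$, equation (5) gives $GQ=\Gamma_\delta(I+DF)\hat P=\Gamma_\delta P$.

(b) Let $\lambda_0$ be row $a$ of $\Gamma_{\delta/2}$, and let $F_y$ be row $y$ of $F$. The list consists of $\lambda_0$ and the vectors $\lambda_0\pm(2|S|/N)F_y$. Because $2|S|/(N\gamma)\le\delta/(2|A|)$, these are probability vectors with mass at least $1-\delta/2$ on $a$.

One sample $Y\sim P(b,\cdot)$ yields a sign with mean $D(b,y)$. With equal probability, we use either $2\cdot\mathbf 1\{Y=y\}-1$ or an independent sign with mean $1-2\hat P(b,y)$. If $\hat P$ is accurate, Lemma 4.2 turns such signs into one with mean $ND(b,y)$.

Start with $\lambda=\lambda_0$ and repeat the following steps.

1. With probability $1/2$, stop and output $\lambda$.
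2. Otherwise, draw $b\sim\lambda$ and a uniform $y\in S$, and use fresh samples to produce a sign $\sigma$ with mean $ND(b,y)$.
3. Set $\lambda=\lambda_0-(2|S|/N)\sigma F_y$.

The mean $\lambda_j$ after $j$ updates satisfies $\lambda_{j+1}=\lambda_0-2\lambda_jDF$. The mean output $\bar\lambda=\sum_{j\ge0}2^{-j-1}\lambda_j$ therefore satisfies $\bar\lambda=\lambda_0-\bar\lambda DF$. By (5), $\bar\lambda P=\lambda_0\hat P$, which is (4). The number of updates is geometric, so $X$ is light at scale $N^2$. $\square$

The learning algorithm has parameters $\delta$ and $h$. It runs the exploration policy in two independent stages of $\lceil4h\ell/(\rho T)\rceil$ trials each.

**Stage 1: build a simulator $\hat M$.** Keep all known quantities, and estimate the others from their first $h$ samples.

- For an unknown table of a matched agent, choose $\hat P\in\mathcal P_{i,x}$ within $1/(8N)$ of the empirical table in every entry. Use $Q=\Gamma_{\delta/2}\hat P$ in $\hat M$.
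- For an unknown table of an unmatched agent, estimate each entry by $(\text{count}+1)/(h+|S|)$.
- For an unknown reward, use the sample mean.

If samples are lacking or no such $\hat P$ exists, use any admissible estimate. Compute the optimal values $\hat V_t$ of $\hat M$, and a greedy deterministic policy $\mu_t$, by dynamic programming. We call the actions of $\mu_t$ *commands*.

**Stage 2: store corrections.** For each unknown table $(i,x)$ of a matched agent, each command $a$ and each time $t\le T$, run Lemma 4.3(b) on unused second-stage samples. Do this in a fixed order, and store the output $\lambda_{i,x,a,t}$. If the samples run out, store $\lambda_0$.

**The output policy $\hat\pi$.** At time $t$, compute $\mu_t(s_t)$. An agent $i$ with parent configuration $x$ and command $a$ draws its action from $\lambda_{i,x,a,t}$. If no vector is stored for that table, it plays $a$.

**Theorem 4.4:** *Let $0<\epsilon\le1$. Suppose that at most $k$ agents are unmatched and that a $(\rho,\ell)$-exploration policy is given. Then for every $n$ and $T$, the algorithm with suitable $\delta$ and $h$ outputs a policy with*

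$$\mathbb E\,U_M(\hat\pi)\ge U^*(M^\epsilon)-\epsilon,$$

*where the expectation is over the data and the algorithm's randomness. The number of trials is*

$$m=O\Big(\frac{|S|^{B+2}|A|^3}{\gamma^2}\cdot\frac\ell\rho\cdot\frac{k+\log(2/\epsilon)}{\epsilon^2}\Big),$$

*with an absolute implied constant.*

Some agents will be unlucky with their data, and each of them can affect about $B^T$ others. But an agent collects a number of samples proportional to $T$, so its chance of being unlucky is exponentially small in $T$. The proof balances these two exponentials, which is why no union bound over all $n$ agents is needed.

**Proof.** Let $d=|S|^B|A|$, which bounds both the number of rows and the number of reward entries of one agent. Set

$$\delta=\frac\epsilon{10},\qquad\Lambda=B^T,\qquad\beta=\Big(\frac{\delta}{2dT\Lambda}\Big)^4,\qquad h=\big\lceil C\,dN^2T\,(k+\log(2/\delta))\big\rceil,$$

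where $C$ is a large absolute constant. This gives the stated $m$.

*Step 1: each agent rarely fails.* Within a stage, we may regard the successive samples of any row or reward entry as read from an infinite i.i.d. stream. The streams of different rows are independent. The number of samples read from a stream that the policy explores dominates a binomial variable with mean at least $2h$. It is thus below $h$ with probability at most $e^{-h/4}$.

For accurately estimated tables, define the *ideal* vectors as those that Stage 2 would store if it could read the infinite streams. Each call uses fresh samples and randomness. So, given Stage 1, the ideal vectors are independent and satisfy (4).

Let $Z_1$ be the set of matched agents with an inaccurate estimate. Let $Z$ consist of $Z_1$ and the matched agents with a stored vector that differs from its ideal value. An agent makes at most $dT$ calls. Hoeffding's inequality and Lemma 4.3(b) give

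$$\Pr(i\in Z)\le2de^{-h/4}+2d|S|e^{-h/(32N^2)}+2^{dT}e^{-c_0h/N^2}\le\beta.\tag{6}$$

The last inequality holds for large $C$, because $\log(1/\beta)=O(dT\log(2/\delta))$.

The average reward error $e_R=\frac1n\sum_i\|\hat R_i-R_i\|_\infty$ satisfies

$$\mathbb E\,e_R\le\sqrt{d/(4h)}+de^{-h/4}\le\delta.$$

*Step 2: unmatched agents.* Let $M'$ be $M$ with the unknown tables of the unmatched agents replaced by their estimates. This changes at most $kd$ rows. Consider a row $p$ and its estimate $\hat p$ from the first $h$ entries of its stream. We have $\mathrm{KL}(p\|\hat p)\le\sum_yp_y^2/\hat p_y-1$ and $\mathbb E[1/(\text{count}_y+1)]\le1/((h+1)p_y)$. Hence $\mathbb E\,\mathrm{KL}(p\|\hat p)\le|S|/h$.

By the chain rule and Pinsker's inequality, the trajectory laws of *every* policy in $M$ and $M'$ are within total variation distance

$$\zeta=\min\Big\{1,\ \Big(\frac T2\sum_{\text{changed rows}}\mathrm{KL}(p\|\hat p)\Big)^{1/2}\Big\},$$

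and

$$\mathbb E\,\zeta\le\sqrt{\frac{Tkd|S|}{2h}}+kde^{-h/4}\le\delta.\tag{7}$$

This includes policies that add their own noise, so $|U^*(M^\delta)-U^*(M'^{\,\delta})|\le\zeta$.

*Step 3: bounded variation.* If $s$ and $s'$ differ at one agent, then

$$|\hat V_t(s)-\hat V_t(s')|\le\Lambda/n.\tag{8}$$

This is the bounded variation idea of [1], which we need only for optimal values. Couple two copies of $\hat M$ so that an agent with the same parent states and action in both copies makes the same transition. A controller starting from $s'$ can simulate the copy started from $s$, conditionally on what it observes, and play that copy's optimal actions. After $u$ steps at most $B^u$ agents differ. The loss is at most $\sum_{u<T}B^u/(nT)\le\Lambda/n$. Exchanging $s$ and $s'$ proves (8).

*Step 4: the simulator is nearly as good as the benchmark.* Fix a joint state $s$ and a joint action $a$. Let each agent independently draw a command from row $a^{(i)}$ of a stochastic matrix. We use the matrix $G$ of Lemma 4.3(a) if the agent is matched and its current table is unknown and accurately estimated. Otherwise we use $\Gamma_\delta$.

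The resulting next state in $\hat M$ has a product law. Outside $Z_1$, its factors equal those of $M'^{\,\delta}$ at $(s,a)$. Both $G$ and $\Gamma_\delta$ put mass at least $1-\delta$ on $a^{(i)}$. Write $r^\delta$ for the one-step reward of $M'^{\,\delta}$, including the factor $1/(nT)$. Bellman optimality and (8) give

$$\hat V_t(s)\ge r^\delta(s,a)+\mathbb E_{M'^{\,\delta}}\big[\hat V_{t+1}(s_{t+1})\mid s,a\big]-\frac{\delta+e_R}T-\frac{\Lambda|Z_1|}n .$$

Sum this along an optimal policy for $M'^{\,\delta}$, and average over the data. Using (6), (7) and $T\Lambda\beta\le\delta$, we obtain

$$\mathbb E\,\hat V_1(s_1)\ge U^*(M^\delta)-4\delta.\tag{9}$$

*Step 5: the real system nearly attains the simulator's value.* The set $Z$ may be correlated with the ideal vectors of other agents, so we cannot simply condition on it. Condition only on Stage 1. Let the *failure pattern* $W$ consist of $Z$ and all vectors stored by the agents in $Z$.

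For each possible pattern $w$, with failed set $Z_w$, define a run in $M'$ under the commands $\mu_t$. Agents in $Z_w$ use the vectors listed in $w$, and the other agents use their ideal vectors. Construct all these runs on one probability space, using execution randomness independent of the data. The run indexed by $W$ is then a run of $\hat\pi$ in $M'$.

For fixed $w$, the ideal vectors with time index $t$ are independent of each other and of the run up to $s_t$. The states of the run thus form a Markov chain with product transitions. By (4), the factors outside $Z_w$ are exactly those of $\hat M$ under $\mu_t$. For this run, put

$$X_w=\sum_{t=1}^T\Big(\mathbb E[\hat V_{t+1}(s_{t+1})\mid s_t]-\hat V_{t+1}(s_{t+1})\Big),$$

where $\hat V_{T+1}=0$. Let $\hat r$ be the normalized one-step reward of $\hat M$. The Bellman equation and (8) give the pathwise bound

$$\hat V_1(s_1)-\sum_{t=1}^T\hat r(s_t,\mu_t(s_t))\le\frac{T\Lambda|Z_w|}n+X_w.\tag{10}$$

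Applying the bounded differences inequality at each step, with (8), gives

$$\mathbb E\,e^{uX_w}\le\exp\big(u^2T\Lambda^2/(8n)\big)\qquad(u>0).$$

To pass from $w$ to $W$, we use the entropy bound on selection bias of Russo and Zou [13], whose proof is short. Let $\nu$ be the law of $W$, and let $H$ be its entropy. By Jensen's inequality,

$$u\,\mathbb EX_W-H=\mathbb E\log\big(\nu(W)e^{uX_W}\big)\le\log\sum_w\nu(w)\,\mathbb Ee^{uX_w}\le\frac{u^2T\Lambda^2}{8n}.$$

Optimizing over $u$ gives $\mathbb EX_W\le\Lambda\sqrt{TH/(2n)}$.

Now average over Stage 1. By (6), each indicator $\mathbf 1\{i\in Z\}$ has entropy at most $2\sqrt\beta$. A failed agent stores at most $dT$ vectors, each from a list of at most $2|S|+1$. Hence

$$\mathbb EH\le n\big(2\sqrt\beta+\beta dT\log(2|S|+1)\big)\le3nd^2T\sqrt\beta,$$

and so $\mathbb EX_W\le2dT\Lambda\beta^{1/4}=\delta$. At $w=W$, the right side of (10) therefore has expectation at most $2\delta$.

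Whatever vectors are stored, each agent plays its command with probability at least $1-\delta/2$. Replacing the estimated rewards of commands by the true rewards of actions thus costs at most $\delta/2+e_R$. It follows that

$$\mathbb E\,U_{M'}(\hat\pi)\ge\mathbb E\,\hat V_1(s_1)-4\delta.$$

Combining this with (7) and (9),

$$\mathbb E\,U_M(\hat\pi)\ge U^*(M^\delta)-9\delta\ge U^*(M^\epsilon)-\epsilon.\qquad\square$$

Since $U^*(M^\epsilon)\ge U^*(M^{\eta_0})$ for $\epsilon\le\eta_0$, Theorem 3.1 applies to the same benchmark. For fixed local parameters, small $\epsilon$ and $2\le k\le n/\log n$, the two theorems determine the worst-case number of trials up to a constant factor and an additive $O(\epsilon^{-2}\log(1/\epsilon))$.

The trembling benchmark is far from the true optimum only when a little extra noise destroys much of the value. Because the value is bounded and monotone, this cannot happen at many noise levels.

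**Corollary 4.5:** *Let $\epsilon,\eta_1\in(0,1/2]$. Suppose that the real system is $M^\eta$, with $\eta$ uniform on $[0,\eta_1]$, and that each such system satisfies the hypotheses of Theorem 4.4 with the same parameters. Then, with the number of trials stated there,*

$$\mathbb E\big[U^*(M^\eta)-U_{M^\eta}(\hat\pi)\big]\le\epsilon+\epsilon/\eta_1 .$$

**Proof.** Let $u(\eta)=U^*(M^\eta)$. Adding noise $\epsilon$ to $M^\eta$ gives total noise at most $\eta+\epsilon$. So the expected loss at level $\eta$ is at most $u(\eta)-u(\eta+\epsilon)+\epsilon$. Finally,

$$\int_0^{\eta_1}\big(u(\eta)-u(\eta+\epsilon)\big)\,d\eta=\int_0^\epsilon u-\int_{\eta_1}^{\eta_1+\epsilon}u\le\epsilon.\qquad\square$$

Noise multiplies a centered table by $1-\eta$. The corollary therefore covers every network of $\gamma$-actuated tables with $T\ge2$, with $k=0$ and without knowledge of $\eta$. In contrast, random noise below $\eta_0$ does not help on the unmatched networks of Theorem 3.1, since a learner could have added that noise itself.

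## 5 Demonstration

We close with two analytical examples. The first is a multi-agent SysAdmin problem [6], on any known graph of bounded degree. Each machine is up or down, and it may wait or reboot. Transition probabilities and rewards are unknown and may differ between machines. Assume only that, in every local configuration, rebooting raises the probability of being up by at least $\gamma$.

The nonzero singular value of each centered table equals this increase, so every table is $\gamma$-actuated. By Proposition 4.1 and Theorem 4.4, $O(\epsilon^{-2}\log(2/\epsilon))$ trials of random rebooting give expected utility at least $U^*(M^\epsilon)-\epsilon$. The constant depends only on $B$ and $\gamma$. This holds for any number of machines and any horizon $T\ge2$, however far failures cascade.

The second example shows that planning in the maximum likelihood model, as in [1], does not achieve this scaling.

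**Proposition 5.1:** *For large $n$, there is a network with $k=0$, $\gamma=1/4$ and $T=O(\log n)$, in which random actions form a $(1/3,1)$-exploration policy, with the following property. After $m$ such trials, where $1\le m\le c\,n/\log n$ for an absolute $c>0$, an optimal policy of the maximum likelihood model has utility at most $U^*(M^{1/2})-3/64$ with probability $1-O(\log n/n)$.*

**Proof.** Use the network of Theorem 3.1 with $J=\Theta(n/\log n)$ and threshold $K/2+2\sqrt K$. Replace each site by one binary agent without parents, whose states at times $2,\dots,L+1$ are the bits. Its three actions produce a 1 with probabilities $\frac12,\frac12,\frac14$, so its table is $\frac14$-actuated. At time 1, a further agent chooses irrevocably between *betting* and *declining*. A bet sends the threshold bit to the reward tree, and declining sends a fair bit.

A bet wins with probability at most $1/16$, by Chebyshev's inequality. Commanding the agent to decline shows that $U^*(M^{1/2})\ge\kappa/4$.

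Let $Y_i$ be the larger of agent $i$'s estimates for its first two actions, minus $\frac12$. As in [1], an untried action has estimate $\frac12$. Given the sample counts, the two estimates are independent and symmetric about $\frac12$. Standard binomial moment bounds then give $\mathbb EY_i=\Omega((mT)^{-1/2})$ and $\mathbb EY_i^2=O(1/(mT))$. The $Y_i$ are independent, so their average is $\Omega((mT)^{-1/2})$ with probability $1-O(1/J)$.

On this event, if $c$ is small, playing the best estimated actions gives an expected bit count of at least $K/2+4\sqrt K$ in the learned model. There a bet wins with probability at least $15/16$. The planner therefore bets, and its real utility is at most $\kappa/16$. The gap is at least $3\kappa/16\ge3/64$. $\square$

On the same network, the algorithm of Section 4 reaches $U^*(M^\epsilon)-\epsilon$ in expectation with a number of trials that does not depend on $n$.

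## Footnotes

¹ Utility in [1] is summed over time. To obtain accuracy $\epsilon$ on that scale, replace $\epsilon$ by $\epsilon/T$. The bound of Theorem 4.4 is then polynomial in $T$, and still free of $n$ and $r(T)$.
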